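# Newton–Kantorovich Processes for Accretive Operators with Bounded Third Derivative: Exponent 1/3 in C(K) and below 1/2 in Every Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We study equations whose operator is accretive and has a bounded third derivative on a ball of a real Banach space. For strongly accretive operators on $C(K)$, we prove a semilocal convergence theorem for Newton's method and the Newton-like S-iteration that contains no condition on the second derivative. Given a bound on the distance to a solution, and the hypotheses on a ball four times as large, an anchored Newton process then reaches residual $\varepsilon$ for accretive operators on $C(K)$ in $O(\varepsilon^{-1/3}\log\log(1/\varepsilon))$ steps. In $C[0,1]$, no deterministic method using the operator and its first two derivatives has a smaller exponent, even for cubic polynomial operators. In an arbitrary Banach space, with a bound on the second derivative at the starting point, we obtain a universal, non-explicit exponent below $1/2$.

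**Keywords** Accretive operator · Nonexpansive mapping · Newton's method · S-iteration process · Oracle complexity

**Mathematics Subject Classification** 65J15 · 47H06 · 47J25 · 65Y20

## 1 Introduction

Nonlinear equations in Banach spaces are commonly solved either by Newton's method or by an averaging process from fixed point theory. The first is fast but needs a good starting point. The second works for all nonexpansive mappings but is slow.

Kantorovich [1] measured the quality of a starting point by a bound on the second derivative. In [2], Ezquerro, González and Hernández required this bound only at the starting point, provided that a higher derivative is controlled nearby. In [3], Sahu, Yao, Singh and Kumar combined Newton's method with the S-iteration, proved convergence under the conditions of [2], and applied the result to cubic integral equations in $C[0,1]$. Their work suggests two questions. Is the second derivative needed at all once the third is bounded? How fast can a combination of Newton steps and averaging be?

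For nonexpansive mappings of normed spaces, Halpern's iteration [4] reaches residual $\varepsilon$ in $O(1/\varepsilon)$ steps [5], and Mann-type averaging cannot improve this order [6]. For monotone operators in Euclidean spaces, Chen et al. [7] combined Halpern's iteration with higher-order steps. The optimal exponent there is $2/(3m-1)$ when the $m$th derivative is bounded and $m-1$ derivatives are evaluated [8–10].

In [11], Nesterov showed that convexity and a bound on one derivative control the preceding derivative, which then need not be computed. Antonakopoulos and Wright [12] extended this principle to monotone equations. They obtained the exponent $1/4$ with first derivatives only, and they report concurrent work of Tyurin et al. with the same exponent. Their curvature estimate uses the metric defined by the symmetric part of the Jacobian, which is unavailable without an inner product.

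Our aim is to answer the two questions for accretive operators with bounded third derivative outside Hilbert space. We prove the following.

1. For strongly accretive operators on $C(K)$, the second derivative can be removed from Kantorovich's criterion. In every Banach space, it enters only through a universal power smaller than one (Theorem 4.1).
2. Under conditions (A1)–(A4) of Sect. 5, an anchored Newton process has complexity exponent $1/3$ in $C(K)$, and a universal exponent below $1/2$ in every Banach space (Theorem 5.1). For quadratic operators on $C(K)$, the number of steps is nearly logarithmic.
3. The exponent $1/3$ is optimal in $C[0,1]$ among deterministic methods that evaluate at most two derivatives, whatever bounds are imposed on derivatives of order four and higher (Theorem 5.2).

Sections 2 and 3 recall the iterations and the tools that we use. Section 4 treats semilocal convergence, and Sect. 5 treats global convergence and the lower bound. Section 6 gives two Fredholm integral equations to which the earlier criteria do not apply.

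## 2 Newton Methods

For the equation $G(x)=0$, Newton's method is

$$w_{k+1}=w_k-G'(w_k)^{-1}G(w_k),\qquad w_0=x_0. \tag{1}$$

The S-iteration process of [3], with parameters $\alpha_n\in\,]0,1[$, is

$$z_n=x_n-\alpha_nG'(x_n)^{-1}G(x_n),\qquad x_{n+1}=z_n-G'(z_n)^{-1}G(z_n). \tag{2}$$

The criteria of [2,3] use a scalar majorant that has a zero and dominates its quadratic Taylor polynomial. Like Kantorovich's criterion, they therefore imply

$$\|G'(x_0)^{-1}G''(x_0)\|\;\|G'(x_0)^{-1}G(x_0)\|\le\tfrac12. \tag{3}$$

Under our hypotheses the left side of (3) can be arbitrarily large. We shall construct an equivalent norm in which it is small. This norm appears only in the proofs.

## 3 Preliminaries

All Banach spaces are real. We write $B_r[x]$ for the closed ball with center $x$ and radius $r$. The space $C(K)$ of continuous functions on a compact Hausdorff space $K$ carries the supremum norm. Finite $K$ gives $\mathbb R^d$ with the maximum norm. A constant is *universal* if it depends on neither the space nor the operator.

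**Definition 3.1** A bounded linear operator $A$ on $X$ is *accretive* if $\|u+tAu\|\ge\|u\|$ for all $u\in X$ and $t>0$.

**Lemma 3.1** (see [13]) *A bounded linear operator $A$ is accretive if and only if $\|I-tA\|\le1+o(t)$ as $t\downarrow0$. In that case $I+tA$ is invertible and $\|(I+tA)^{-1}\|\le1$ for all $t>0$.*

Thus the accretive operators form a closed convex cone, which contains $\lambda I-E$ whenever $\|E\|\le\lambda$. If $F$ is continuously differentiable and $F'$ is accretive on a convex set, integration along segments gives

$$\|F(x)-F(y)+\mu(x-y)\|\ge\mu\|x-y\|\qquad(\mu>0) \tag{4}$$

on that set. This is the usual accretivity of $F$. If $T$ is continuously differentiable and nonexpansive on a ball, then $F=I-T$ has accretive derivatives there.

**Lemma 3.2** *Let $H$ be a three times continuously differentiable map from an open convex set $U\subset X$ into $X$. Let $x_0\in U$, $H'(x_0)=I$ and $\|H(x_0)\|\le\eta$, where $\eta>0$ and $B_{2\eta}[x_0]\subset U$.*

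(a) (Kantorovich [1]) *Suppose that $\|H''\|\le\omega$ on $U$ and $\omega\eta\le1/2$. Then Newton's iterates are well defined, remain in $B_{2\eta}[x_0]$, and converge to a zero $x^*$, with*
$$\|w_k-x^*\|\le2^{1-k}(2\omega\eta)^{2^k-1}\eta .$$

(b) ([3, Theorem 4.2], $m=3$) *Suppose that $\|H''(x_0)\|\le b_2$ and $\|H'''\|\le b_3$ on $U$, with $b_2,b_3>0$, and that $\eta-t+b_2t^2/2+b_3t^3/6$ has a zero in $]0,2\eta]$. Then the S-iteration is well defined, remains in $B_{2\eta}[x_0]$, and converges to a zero of $H$.*

## 4 Semilocal Convergence Analysis

We first study the quadratic Taylor model of an accretive operator.

**Definition 4.1** Let $A$ be a bounded linear operator on $X$, and let $Q:X\times X\to X$ be bounded, bilinear and symmetric. We call $(A,Q)$ an *accretive pair* if $A+Q[h,\cdot]$ is accretive whenever $\|h\|\le1$. A norm $\|\cdot\|_a$ is *$\gamma$-adapted* to the pair if, for all $u,v\in X$,

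$$\|u\|\le\|u\|_a\le\|(I+A)u\|,\qquad \|(I+A)^{-1}Q[u,v]\|_a\le\gamma\|u\|_a\|v\|_a. \tag{5}$$

The original norm is $\|Q\|$-adapted. In $C(K)$, the constant can be made independent of the pair.

**Lemma 4.1** *Every accretive pair on $C(K)$ has a $46$-adapted norm.*

The proof dominates $Q$ by the carré du champ of $A$. Its last step is an analytic form of the energy estimate used for quadratic backward stochastic equations (see [14]).

*Proof* **Step I.** *A bound on each row of $Q$.* Fix $s\in K$ and put $K'=K\setminus\{s\}$. If $E$ is accretive and the measure $\nu$ represents $u\mapsto(Eu)(s)$, then Lemma 3.1 gives

$$|\nu|(K')\le\nu(\{s\}). \tag{6}$$

Let $a$ represent $u\mapsto(Au)(s)$. Write $a=a(\{s\})\delta_s-\zeta p$, where $p$ is the restriction of $|a|$ to $K'$, and $\zeta$ is a Borel function with values $\pm1$ and $\zeta(s)=1$. By (6), $d:=a(\{s\})-p(K')\ge0$, and

$$(Au)(s)=d\,u(s)+\int\big(u(s)-\zeta u\big)\,dp. \tag{7}$$

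Put $b(h,k)=Q[h,k](s)$, and let the measure $b_h$ represent $b(h,\cdot)$. Inequality (6) is equivalent to $2(\zeta\nu)^+(K')\le\int\zeta\,d\nu$. For $\|h\|\le1$ we apply it to $\nu=a\pm b_h$ and obtain

$$2(\pm\zeta b_h-p)^+(K')\le d\pm\int\zeta\,db_h .$$

Hence $|\int\zeta\,db_h|\le d$. Adding the two inequalities shows that, on $K'$, the measure $|b_h|$ is at most $p$ plus a positive measure of mass at most $d$. Splitting $k=k(s)\zeta+(k-k(s)\zeta)$, we find

$$|b(h,k)|\le\|h\|\Big(\int|k-k(s)\zeta|\,dp+3d\|k\|\Big)\qquad(h,k\in C(K)). \tag{8}$$

**Step II.** *Use of symmetry.* Put $\Gamma(u)(s)=\int(u-u(s)\zeta)^2\,dp$. We claim that

$$|b(u,u)|\le\Gamma(u)(s)+21d\|u\|^2. \tag{9}$$

First let $v\in C(K)$ vanish at $s$, and put $v_t=\max\{-t,\min\{v,t\}\}$. For $0\le t<t'$, symmetry and (8) give

$$
\begin{aligned}
|b(v_{t'},v_{t'})-b(v_t,v_t)|&=|b(v_{t'}+v_t,\,v_{t'}-v_t)|\\
&\le(t'+t)\Big(\int|v_{t'}-v_t|\,dp+3d(t'-t)\Big).
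\end{aligned}
$$

Sum over a partition of $[0,\|v\|]$ and let its mesh tend to zero. The sums $\sum(t'+t)|v_{t'}-v_t|$ converge uniformly to $v^2$, so

$$|b(v,v)|\le\int v^2\,dp+3d\|v\|^2 .$$

Given $\delta>0$, the theorems of Lusin and Tietze provide $g\in C(K)$ with $\|g\|=g(s)=1$ and $\int|g-\zeta|\,dp\le\delta$. Take $v=u-u(s)g$. Then $\|v\|\le2\|u\|$ and $b(u,u)=b(v,v)+u(s)b(u+v,g)$. Using (8) for the last term, we get

$$|b(u,u)|\le\int v^2\,dp+12d\|u\|^2+3\|u\|^2(\delta+3d).$$

Letting $\delta\to0$ proves (9).

**Step III.** *The norm.* We now write $d_s$ and $p_s$ to show the dependence on $s$. For $w\in C(K)$, define the possibly discontinuous function

$$(\mathcal Lw)(s)=(1+d_s)w(s)+\int\big(w(s)-w\big)\,dp_s,$$

and put

$$\|u\|_a=\inf\{\|w\|:\ w\in C(K),\ |(I+A)u|\le\mathcal Lw\text{ on }K\}.$$

Constant functions $w$ give $\|u\|_a\le\|(I+A)u\|$. Since $\mathcal L$ is linear, $\|\cdot\|_a$ is a seminorm.

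Let $w$ be admissible for $u$. By (7), $\mathcal L|u|\le|(I+A)u|$, so $\mathcal L(|u|-w)\le0$. Evaluating at a maximum point of $|u|-w$ shows that $|u|\le w$. In particular, $\|u\|\le\|u\|_a$.

Formula (7) also gives the pointwise identity

$$\Gamma(u)+(1+d_s)u^2=2u\,(I+A)u-\mathcal L(u^2).$$

Since $d_s\le(\mathcal L1)(s)$, it follows from (9) that

$$|Q[u,u]|\le\mathcal L\big(2\|u\|w-u^2+21\|u\|^2\big).$$

The function in parentheses is continuous and lies between $0$ and $23\|w\|^2$. Thus $\|(I+A)^{-1}Q[u,u]\|_a\le23\|u\|_a^2$, and polarization gives (5) with $\gamma=46$. □

In a general space we replace the maximum principle by a rigidity property. Its proof ends with an infinitesimal version of the reflection and doubling argument for the Mazur–Ulam theorem (see [15]).

**Lemma 4.2** *There is a universal $\tau\in\,]0,1/16]$ with the following property. Let $P$ be a bounded linear operator on a Banach space $X$, and let $Q$ be symmetric and bilinear, with $\|Q\|\le1$ and*

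$$\|P+Q[h,\cdot]\|\le1+2\|h\|^2\qquad(\|h\|\le1/2). \tag{10}$$

*Let $u,v\in X$ and $\varphi\in X^*$ have norm at most one. If $\|Pu-u\|$, $\|Pv-v\|$ and $\|\varphi P-\varphi\|$ are at most $\tau$, then $|\varphi(Q[u,v])|\le1/4$.*

*Proof* Otherwise there are counterexamples for a sequence $\tau_n\to0$. Their ultraproduct gives data satisfying (10), $Pu=u$, $Pv=v$, $\varphi P=\varphi$ and $\varphi(Q[u,v])\ne0$. Taking $h=0$ shows that $\|P\|\le1$.

The two Arens extensions of $Q$ to $X^{**}$ are the two iterated weak* limits of $Q$ along bounded nets [16]. By Goldstine's theorem and weak* lower semicontinuity of the norm, both satisfy (10) with $P^{**}$ in place of $P$. So does their average $\widehat Q$, which is symmetric.

Let $\Pi x$ be the weak* limit of $n^{-1}\sum_{k<n}(P^{**})^kx$ along a fixed free ultrafilter. Then $\Pi$ is a contractive projection of $X^{**}$ onto $Y=\ker(I-P^{**})$, and $\langle\Pi x,\varphi\rangle=\langle x,\varphi\rangle$. The symmetric map $b=\Pi\widehat Q:Y\times Y\to Y$ therefore satisfies $b[u,v]\ne0$ and

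$$\|y+t\,b[h,y]\|\le\|y\|+O(t^2)\qquad(t\to0)$$

for all $h,y\in Y$. The left side is convex in $t$, so its derivative at $t=0$ exists and is zero.

Fix $z\in Y$ and consider the differential equation

$$y'=b[z,z]-b[y,y].$$

Two solutions satisfy $(y_1-y_2)'=-b[y_1+y_2,\,y_1-y_2]$. By the preceding paragraph, their distance is constant. Since $z$ is a stationary solution, the solution with $y(0)=0$ is bounded and exists for all real $t$.

The vector field is even, so uniqueness gives $y(-t)=-y(t)$. Comparing the solutions $y$ and $y(\cdot+2t)$ at times $0$ and $-t$, we obtain

$$\|y(2t)\|=\|y(t)-y(-t)\|=2\|y(t)\|.$$

Boundedness forces $y\equiv0$, and hence $b[z,z]=0$. Since $z$ was arbitrary and $b$ is symmetric, $b=0$. This is a contradiction. □

The next lemma turns this qualitative statement into a gain of a power.

**Lemma 4.3** *Put $\theta=\tau/16$ and $\sigma_0=\log(2\theta)/\log\theta\in\,]0,1[$. Every accretive pair on a Banach space has a $\gamma$-adapted norm with*
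$$1\le\gamma\le\theta^{-1}\max\{1,\|Q\|\}^{\sigma_0}.$$

*Proof* **Step I.** *If $(A,Q)$ has a $\gamma$-adapted norm with $\gamma\ge1$, then $(A/\theta,Q/\theta)$ has a $\gamma/(2\theta)$-adapted norm.*

Since $(A,Q/\gamma)$ is an accretive pair, we may assume that $\gamma=1$. Let $\|\cdot\|_a$ be the given norm, and put $J=(I+A)^{-1}$ and $R=(I+A/\theta)^{-1}$. These contractions commute, and

$$R=\theta J+(1-\theta)JR,\qquad (I-J)R=\theta(I-R)J. \tag{11}$$

By (5), $\|Jf\|_a\le\|f\|$. The first identity gives $\|Rf\|_a\le\|f\|\le\|f\|_a$, and the second then gives

$$\|(I-J)Rf\|_a\le2\theta\|Jf\|_a\le2\theta\|f\|. \tag{12}$$

Define

$$\|u\|_b=\max\{\|u\|,\ \tau^{-1}\|u-Ju\|_a\}.$$

Then $\|u\|\le\|u\|_b$, and $\|Rf\|_b\le\|f\|$ by (12). It remains to show that $\|RQ[u,v]\|_b\le1/2$ whenever $\|u\|_b,\|v\|_b\le1$.

Put $f=Q[u,v]$. We have $\|u\|_a,\|v\|_a\le1+\tau\le2$, so $\|Jf\|_a\le4$. By (12),

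$$\tau^{-1}\|(I-J)Rf\|_a\le8\theta/\tau=1/2 .$$

To estimate $\|Rf\|$, let $\widetilde Q[h,k]=JQ[Jh,Jk]$. This map is symmetric and $\|\widetilde Q\|\le1$. For $\|h\|\le1/2$, put $E=Q[Jh,\cdot]$. The operator $A-E$ is accretive, and $JE$ has norm at most $\|h\|$ with respect to $\|\cdot\|_a$. Hence

$$(I+A-E)^{-1}=J+\widetilde Q[h,\cdot]+\sum_{n\ge2}(JE)^nJ.$$

In the original norm, the left side is a contraction and the last sum has norm at most $2\|h\|^2$. Thus $J$ and $\widetilde Q$ satisfy (10).

For a functional $\psi$ of norm at most one, $\varphi=\psi R$ satisfies $\|\varphi\|\le1$ and $\|\varphi J-\varphi\|\le2\theta\le\tau$. Also $\|Ju-u\|,\|Jv-v\|\le\tau$. Lemma 4.2 therefore gives $\|R\widetilde Q[u,v]\|\le1/4$. Moreover,

$$\|Jf-\widetilde Q[u,v]\|\le\|u-Ju\|_a\|v\|_a+\|Ju\|_a\|v-Jv\|_a\le3\tau.$$

By (11),

$$\|Rf\|\le\theta\|Jf\|+\|RJf\|\le4\theta+3\tau+\tfrac14\le\tfrac12 .$$

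**Step II.** Let $j\ge0$ be the least integer with $\theta^j\|Q\|\le1$. The original norm is $1$-adapted to the accretive pair $(\theta^jA,\theta^jQ)$. Applying Step I $j$ times gives a norm adapted to $(A,Q)$ with $\gamma=(2\theta)^{-j}=\theta^{-j\sigma_0}$. Since $\theta^{-j}\le\theta^{-1}\max\{1,\|Q\|\}$, the result follows. □

From now on we put

$$(\sigma,c)=\begin{cases}(0,\ 1/400)&\text{if }X=C(K),\\ (\sigma_0,\ \theta/24)&\text{otherwise.}\end{cases} \tag{13}$$

**Theorem 4.1** *Let $\lambda,\rho>0$, and let $G$ be a three times continuously differentiable map from a neighborhood of $B_\rho[x_0]$ into $X$. Suppose that $G'(x)-\lambda I$ is accretive and $\|G'''(x)\|\le\lambda/\rho^2$ for all $x\in B_\rho[x_0]$. Put $\kappa=\max\{1,\rho\|G''(x_0)\|/\lambda\}$, and assume that*

$$\|G(x_0)\|\le c\,\lambda\rho\,\kappa^{-\sigma}. \tag{14}$$

*In $C(K)$, this condition is simply $\|G(x_0)\|\le\lambda\rho/400$. Then the following hold.*

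(a) *$G$ has exactly one zero $x^*$ in $B_\rho[x_0]$, and $\|x^*-x_0\|\le\|G(x_0)\|/\lambda$.*

(b) *Newton's iterates (1) are well defined, remain in $B_\rho[x_0]$, and satisfy*
$$\|w_k-x^*\|\le8\cdot2^{-2^k}\,\|G(x_0)\|/\lambda .$$

(c) *For every sequence $\{\alpha_n\}$ in $]0,1[$, the S-iteration (2) is well defined and converges to $x^*$.*

*Proof* We may assume that $G(x_0)\ne0$. Put

$$A=\frac2\lambda G'(x_0)-I,\qquad Q=\frac{2\rho}\lambda G''(x_0).$$

For $\|h\|\le1$, Taylor's formula gives $G'(x_0+\rho h)=G'(x_0)+\rho G''(x_0)[h,\cdot]+E$ with $\|E\|\le\lambda/2$. Therefore

$$\tfrac\lambda2\big(A+Q[h,\cdot]\big)=\big(G'(x_0+\rho h)-\lambda I\big)+\big(\tfrac\lambda2I-E\big)$$

is accretive, and $(A,Q)$ is an accretive pair. Since $\|Q\|\le2\kappa$, Lemma 4.1 or Lemma 4.3 provides a $\gamma$-adapted norm with $\gamma\ge1$ and $8(\gamma+2)\le\kappa^\sigma/c$.

Consider $H=G'(x_0)^{-1}G=\frac2\lambda(I+A)^{-1}G$ on the interior $U$ of $B_\rho[x_0]$. In the adapted norm, (5) gives

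$$\|H(x_0)\|_a\le\eta:=\frac{2\|G(x_0)\|}{\lambda},\qquad\|H''(x_0)\|_a\le\frac\gamma\rho,\qquad\|H'''(x)\|_a\le\frac2{\rho^2}.$$

Since $\|G''(x)-G''(x_0)\|\le\lambda/\rho$ on $U$, it also gives $\|H''(x)\|_a\le\omega:=(\gamma+2)/\rho$.

By (14), $\omega\eta\le1/4$. In particular $2\eta<\rho$, so the adapted ball of radius $2\eta$ about $x_0$ lies in $U$. The iterations for $H$ and $G$ coincide. Lemma 3.2(a) gives a zero $x^*$ and part (b), and (4) applied to $G-\lambda I$ gives the rest of (a).

Finally, the polynomial $\eta-t+\gamma t^2/(2\rho)+t^3/(3\rho^2)$ is at most $-\eta+2\omega\eta^2<0$ at $t=2\eta$. Lemma 3.2(b) gives (c). □

**Remark 4.1** In the original norm, Kantorovich's theorem gives a criterion of the form (14) with $\sigma=1$. Our constant $\sigma_0<1$ comes from a compactness argument, and we do not obtain a numerical value for it.

## 5 Global Convergence Analysis

We now drop strong accretivity and the smallness of the initial residual. Let $D,M,\Lambda>0$, and let $F$ be a three times continuously differentiable map from a neighborhood of $\Omega=B_{4D}[x_0]$ into $X$. We assume:

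- **(A1)** $F'(x)$ is accretive for all $x\in\Omega$.
- **(A2)** $\|F'(x)\|\le\Lambda$ and $\|F'''(x)\|\le M$ for all $x\in\Omega$.
- **(A3)** $\inf\{\|F(y)\|:y\in B_D[x_0]\}=0$.
- **(A4)** Either $X=C(K)$, or $\|F''(x_0)\|\le MD$.

Condition (A3) holds if $F$ has a zero in $B_D[x_0]$, and (A4) can always be arranged by increasing $M$. With $\sigma$ from (13), put

$$\beta=\frac{1+\sigma}{3+\sigma},\qquad c'=4^{-\sigma}c.$$

Thus $\beta=1/3$ in $C(K)$, and $\beta$ is a universal number below $1/2$ in all other spaces.

The following process is an inexact proximal form of Halpern's iteration, as in [7]. Theorem 4.1 determines how long its steps can be.

**Algorithm 5.1** Put $\mu_0=\Lambda$. Given $x_n$ and $\mu_n$, set

$$\alpha_n=c'\min\Big\{1,\Big(\frac{\mu_n}{MD^2}\Big)^\beta\Big\},\qquad\lambda_n=\frac{\mu_n}{\alpha_n},\qquad z_n=(1-\alpha_n)x_n+\alpha_nx_0 .$$

Starting from $x_n$, take $k_n=\lceil\log_2\log_2(32\Lambda/\mu_n)\rceil$ Newton steps for

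$$G_n(x)=F(x)+\lambda_n(x-z_n).$$

Call the result $x_{n+1}$, and set $\mu_{n+1}=(1-\alpha_n/8)\mu_n$.

Each Newton step uses one value of $F$, one value of $F'$ and one exact linear solve.

**Theorem 5.1** *Under (A1)–(A4), Algorithm 5.1 is well defined, evaluates $F$ and $F'$ only in $\Omega$, and satisfies $\|F(x_n)\|\le4\mu_nD$. For $0<\varepsilon\le\Lambda D$, put $\ell=\log_2(128\Lambda D/\varepsilon)$. The algorithm reaches $\|F(x_n)\|\le\varepsilon$ after at most*

$$C\left[\Big(\frac{MD^3}{\varepsilon}\Big)^\beta+\ell\right]\log\ell \tag{15}$$

*Newton steps in total, where $C$ is universal.*

*Proof* Write $F_\mu(x)=F(x)+\mu(x-x_0)$. Suppose that $x\in\Omega$ and $\|F_\mu(x)\|\le\mu D$. For $y\in B_D[x_0]$, inequality (4) gives $\mu\|x-y\|\le2\mu D+\|F(y)\|$. By (A3),

$$\|x-x_0\|\le3D,\qquad\|F(x)\|\le4\mu D. \tag{16}$$

We prove by induction that $x_n\in\Omega$ and $\|F_{\mu_n}(x_n)\|\le\mu_nD$. For $n=0$, this follows from (A2) and (A3). Assume it for $n$, and put

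$$t=\min\big\{1,(\mu_n/(MD^2))^{1/(3+\sigma)}\big\},\qquad\rho=tD.$$

By (16), $B_\rho[x_n]\subset\Omega$. We have $\alpha_n=c't^{1+\sigma}$ and $\mu_n\ge MD^2t^{3+\sigma}$, so $\lambda_n\ge M\rho^2$. Since

$$G_n(x)=F_{\mu_n}(x)+(\lambda_n-\mu_n)(x-x_n), \tag{17}$$

we also have

$$\|G_n(x_n)\|\le\mu_nD=\alpha_n\lambda_nD=c\lambda_n\rho\,(t/4)^\sigma .$$

In $C(K)$, this is (14). Otherwise (A4) and (16) give $\|F''(x_n)\|\le4MD$, so $\kappa\le4/t$ and (14) holds again.

Theorem 4.1 therefore applies to $G_n$ at $x_n$. The Newton iterates remain in $\Omega$, and $G_n$ has a zero $y_n\in\Omega$ with

$$\|y_n-x_n\|\le\alpha_nD,\qquad\|x_{n+1}-y_n\|\le8\cdot2^{-2^{k_n}}\alpha_nD\le\frac{\alpha_n\mu_nD}{4\Lambda}.$$

By (17), $\|F_{\mu_n}(y_n)\|\le(1-\alpha_n)\mu_nD$, and then $\|y_n-x_0\|\le3D$ by (16). The map $F_{\mu_{n+1}}$ is $2\Lambda$-Lipschitz on $\Omega$. Hence

$$\|F_{\mu_{n+1}}(x_{n+1})\|\le\Big(1-\alpha_n+\frac{3\alpha_n}8+\frac{\alpha_n}2\Big)\mu_nD=\mu_{n+1}D.$$

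This completes the induction, and (16) gives the residual bound.

It remains to count the indices with $\mu_n>\varepsilon/(4D)$. Each of them has $k_n\le\lceil\log_2\ell\rceil$. While $\mu_n\ge MD^2$, the sequence $\mu_n$ decreases by the fixed factor $1-c'/8$, which accounts for $O(\ell)$ indices. Afterwards $q_n=(MD^2/\mu_n)^\beta$ satisfies

$$q_{n+1}=q_n(1-\alpha_n/8)^{-\beta}\ge q_n+\beta c'/8.$$

Since $q_n<(4MD^3/\varepsilon)^\beta$ for the indices being counted, (15) follows. □

**Corollary 5.1** *Let $X=C(K)$, and let $T$ be three times continuously differentiable near $\Omega$. Suppose that $T$ is nonexpansive on $\Omega$, that $\|T'''\|\le M$ there, and that $T$ has a fixed point in $B_D[x_0]$. Let $0<\varepsilon\le2D$ and $\ell=\log_2(256D/\varepsilon)$.*

(a) *A point with $\|x-Tx\|\le\varepsilon$ is found in $O\big([(MD^3/\varepsilon)^{1/3}+\ell]\log\ell\big)$ Newton steps.*

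(b) *If $T$ is a polynomial operator of degree two, then $O(\ell\log\ell)$ Newton steps suffice.*

*The implied constants are universal.*

*Proof* Apply Theorem 5.1 to $F=I-T$ with $\Lambda=2$. For (b), take $M=\varepsilon/D^3$. □

If $T$ is a contraction with constant $q$, the choice $\varepsilon=(1-q)D/2$ halves the distance bound. For fixed $MD^2$, this costs $O((1-q)^{-1/3})$ Newton steps, up to a double logarithm. The corresponding bound for Picard's iteration has order $(1-q)^{-1}$.

We next show that the exponent $1/3$ is optimal. A *deterministic method of length $n$* chooses points $u_1,\dots,u_n\in X$ and returns a point $u_{n+1}\in\Omega$. Each point may depend arbitrarily on the values of $F$, $F'$ and $F''$ at the preceding points. The proof uses a resisting oracle [17] and a chain of differences, as in [18]. Here the chain is hidden by the continuity of the queried functions.

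**Theorem 5.2** *Let $X=C[0,1]$, $x_0=0$, $M,D>0$ and $\Lambda=10MD^2$. For every deterministic method of length $n$, there is a cubic polynomial operator $F$ that satisfies (A1)–(A4), has a zero in $B_D[0]$, and for which*

$$\|F(u_{n+1})\|\ge\frac{MD^3}{800\,(n+1)^3}.$$

*Moreover, $I-F/\Lambda$ is a contraction on $\Omega$.*

*Proof* By scaling, we may take $D=1$, $M=50$ and $\Lambda=500$. Put $N=n+1$, $\delta=1/(16000N^3)$, $\nu=250\delta$ and $r_0=1$.

**Step I.** *Construction.* When the method announces $u_i$, choose a bounded projection $P_i$ onto $\operatorname{span}\{u_1,\dots,u_i\}$. The image of the unit ball under $P_i$ is equicontinuous. We can therefore choose $0<r_i<r_{i-1}/2$ such that

$$|(P_ix)(s)-(P_ix)(t)|\le\delta\|x\|\qquad(x\in X,\ \ s,t\in[0,r_i]). \tag{18}$$

Choose continuous functions $\chi_i^\pm:[0,1]\to[0,1]$ with disjoint supports in $]r_i/2,r_i[$, and points $s_i^\pm$ with $\chi_i^\pm(s_i^\pm)=1$. Define

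$$(\Delta_1^\pm x)(s)=x(s)\mp1,\qquad(\Delta_i^\pm x)(s)=(x-P_{i-1}x)(s)-(x-P_{i-1}x)(s_{i-1}^\pm)\quad(i\ge2).$$

Answer the $j$th query with the operator

$$F_j(x)=\nu x+\sum_{i\le j}\sum_\pm\chi_i^\pm\,(\Delta_i^\pm x)^3,$$

and let $F=F_N$. For $i>j$ we have $\Delta_i^\pm u_j=0$, so the later terms vanish at $u_j$ together with their first two derivatives. All answers are thus correct for $F$.

**Step II.** *The hypotheses.* The following estimates apply to every $F_j$. On the support of $\chi_i^\pm$ we have $(\Delta_i^\pm x)(s)=x(s)-\phi_s(x)$. For $i=1$, $\phi_s$ is the constant $\pm1$. For $i\ge2$, it is a linear functional within distance $\delta$ of evaluation at $s_{i-1}^\pm$, by (18).

For $\|x\|\le4$, these differences have modulus at most $9$. Consequently,

$$(F'(x)h)(s)=\nu h(s)+w(s)\big(h(s)-\phi_s'h\big),\qquad0\le w\le243,\quad\|\phi_s'\|\le1+\delta,$$

where $w=0$ off the supports. It follows that $\|F'(x)\|\le500$ and

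$$\|I-F'(x)/500\|\le1-(\nu-243\delta)/500<1.$$

Hence $F'(x)$ is accretive, and $I-F/500$ is a contraction on $\Omega$. Also $\|F'''\|\le6(2+\delta)^3\le50$.

For $0\le\chi\le1$ and $|\phi|\le1+\delta$, the function

$$\xi\mapsto\xi-\big(\nu\xi+\chi(\xi-\phi)^3\big)/500$$

is increasing on $[-1,1]$. It maps this interval into itself because $\nu\ge\delta^3$. Thus $I-F/500$ preserves $B_1[0]$, and Banach's fixed point theorem gives a zero of $F$ there.

**Step III.** *The residual.* Let $x=u_N$, so that $\|x\|\le4$ and $P_Nx=x$. By (18), $|x(s_N^+)-x(s_N^-)|\le4\delta$. Telescoping along each chain gives

$$\Big|x(s_N^\pm)\mp1-\sum_{i=1}^N(\Delta_i^\pm x)(s_i^\pm)\Big|\le4\delta(N-1).$$

The $2N$ numbers $|(\Delta_i^\pm x)(s_i^\pm)|$ therefore have sum at least $2-8\delta N\ge1$. One of them is at least $1/(2N)$. At the corresponding point,

$$|F(x)(s_i^\pm)|\ge\frac1{8N^3}-4\nu=\frac1{16N^3},$$

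as required. □

**Remark 5.1** (i) For $X=C[0,1]$ and $\Lambda=10MD^2$, Theorems 5.1 and 5.2 determine the optimal number of evaluations, as $\varepsilon\to0$, up to a factor $O(\log\log(MD^3/\varepsilon))$. Since the hard operators are cubic, bounds on derivatives of order $m\ge4$ cannot lower the exponent.

(ii) Replace the cube $r^3$ by $r|r|$ in the construction. This gives accretive operators with uniformly Lipschitz first derivative on which every deterministic method using $F$ and $F'$ leaves a residual of order at least $n^{-2}$. Thus Kantorovich's Lipschitz condition alone cannot yield an exponent below $1/2$ in all Banach spaces.

## 6 Examples

**Example 6.1** Let $k\ge0$ be continuous on $[0,1]^2$, let $f\in C[0,1]$, and put $g(r)=r+r^2/4$. Consider

$$G(x)(s)=x(s)+\int_0^1k(s,t)\,g\big(x(s)-x(t)\big)\,dt-f(s).$$

For $\|x\|\le1$, the operator $E=G'(x)-I$ has the form $(Eh)(s)=\int_0^1\tilde k(s,t)(h(s)-h(t))\,dt$ with $\tilde k\ge0$. For small $r>0$, the operator $I-rE$ is positive and fixes the constants, so $E$ is accretive. Also $G'''=0$. Theorem 4.1 with $\lambda=\rho=1$ shows that (1) and (2) converge from $x_0=0$ whenever $\|f\|\le1/400$, *however large the kernel is*.

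Now take $k\equiv a$. Then $G'(0)$ and its inverse preserve the integral over $[0,1]$. For $h(s)=\cos\pi s$, the integral of $G''(0)[h,h]$ is $a/2$. The left side of (3) is therefore at least $\frac a2|\int_0^1f|$. If $a|\int_0^1f|>1$, the criteria of [1–3] all fail in the supremum norm, even after multiplication of $G$ by $G'(0)^{-1}$.

**Example 6.2** Let $k\ge0$ be continuous with $\int_0^1k(s,t)\,dt\le1$ for all $s$, and let $0\ne f\in C[0,1]$. Consider

$$F(x)(s)=x(s)^3+\int_0^1k(s,t)\big(x(s)-x(t)\big)^3\,dt-f(s).$$

Since $F'(0)=0$, neither (1) nor (2) is defined at $x_0=0$.

Put $D=\|f\|^{1/3}$. Condition (A1) follows as in Example 6.1, and (A2) holds with $M=54$ and $\Lambda=432D^2$. For $\delta>0$ and small $r>0$, the map $x\mapsto x-r(F(x)+\delta x)$ is an order-preserving contraction on $B_D[0]$. It maps this ball into itself because $F(-D)\le0\le F(D)$. Its fixed point satisfies $\|F(x)\|\le\delta D$, which proves (A3).

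Algorithm 5.1 therefore reaches residual $\varepsilon$ in

$$O\big((\|f\|/\varepsilon)^{1/3}\log\log(\|f\|/\varepsilon)\big)$$

Newton steps as $\varepsilon\to0$, uniformly in the kernel.

## 7 Conclusions

For strongly accretive operators on $C(K)$ with bounded third derivative, Newton's method and the S-iteration need no condition on the second derivative. Combining Newton steps with anchoring gives the complexity exponent $1/3$ for accretive equations under (A1)–(A3). This exponent is optimal in $C[0,1]$ for deterministic methods using at most two derivatives. In every Banach space, (A1)–(A4) give a universal exponent below $1/2$. We do not know whether $1/3$ holds in all Banach spaces, or whether the double logarithm in (15) is necessary.

## References

1. Kantorovich, L.V., Akilov, G.P.: Functional Analysis in Normed Spaces. Pergamon Press, Oxford (1964)
2. Ezquerro, J.A., González, D., Hernández, M.A.: A semilocal convergence result for Newton's method under generalized conditions of Kantorovich. J. Complex. **30**, 309–324 (2014)
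3. Sahu, D.R., Yao, J.C., Singh, V.K., Kumar, S.: Semilocal convergence analysis of S-iteration process of Newton–Kantorovich like in Banach spaces. J. Optim. Theory Appl. **172**, 102–127 (2017)
4. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
5. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
6. Contreras, J.P., Cominetti, R.: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. **199**, 343–374 (2023)
7. Chen, L., Zhang, X., Wang, H., Liu, C., Chen, Y., Zhang, J.: Halpern iteration accelerates solving high-order monotone variational inequalities. arXiv:2608.08463 (2026)
8. Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., Lin, Z.: Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462 (2026)
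9. Zhang, X., Chen, L., Pan, L., Liu, C., Yang, J., Zhang, J.: Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557 (2026)
10. Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
11. Nesterov, Y.: Superfast second-order methods for unconstrained convex optimization. J. Optim. Theory Appl. **191**, 1–30 (2021)
12. Antonakopoulos, K., Wright, S.J.: Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213 (2026)
13. Lumer, G., Phillips, R.S.: Dissipative operators in a Banach space. Pac. J. Math. **11**, 679–698 (1961)
14. Tevzadze, R.: Solvability of backward stochastic differential equations with quadratic growth. Stoch. Process. Appl. **118**, 503–515 (2008)
15. Väisälä, J.: A proof of the Mazur–Ulam theorem. Am. Math. Monthly **110**, 633–635 (2003)
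16. Arens, R.: The adjoint of a bilinear operation. Proc. Am. Math. Soc. **2**, 839–848 (1951)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Math. Program. **178**, 327–360 (2019)
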